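# A PARITY GAME CRITERION FOR SURE EXECUTABILITY OF INEXACT NEWTON METHODS FOR POLYHEDRAL GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inexact Newton method of Dontchev and Rockafellar for $f(x)+F(x)\ni 0$, where $f:\mathbb R^n\to\mathbb R^m$ is smooth and the graph of $F$ is a finite union of convex polyhedra. We prove that the method is surely executable near a solution, for all sufficiently small Aubin continuous set-valued errors, if and only if one player wins an explicit finite parity game. No regularity or nondegeneracy is assumed. Under an outer bound on the errors, this condition together with strong metric subregularity is necessary and sufficient for executability combined with contraction of every local Newton sequence. Testing the condition is EXPTIME-complete, and takes polynomial time when $n$ and $m$ are fixed. If only single-valued errors are allowed, the same executability question is undecidable, already for $n=10$ and $m=4$.

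**Key Words.** Inexact Newton method, generalized equation, polyhedral mapping, coincidence theorem, parity game, undecidability.

**AMS Subject Classification.** 49J53, 65K15, 90C33, 91A43, 68Q17.

## 1 Introduction

This paper concerns the generalized equation

$$f(x)+F(x)\ni 0. \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $\bar x$ is a solution, and $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is *polyhedral*, meaning that its graph is a finite union of closed convex polyhedra. This covers systems of equations and inequalities, complementarity problems, variational inequalities over polyhedra, Karush–Kuhn–Tucker systems and disjunctive systems.

Building on Josephy [16] and on Dembo, Eisenstat and Steihaug [7], Dontchev and Rockafellar [11] studied the iteration

$$\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k(x_k,x_{k+1})\neq\emptyset. \tag{2}$$

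The error mappings $R_k$ are Aubin continuous in the second argument, and their values need not be convex. The method is called *surely executable* when a next iterate is guaranteed to exist. It is shown in [11] that, for suitably small errors, metric regularity of $f+F$ gives sure executability, and strong metric subregularity gives convergence of all sequences that stay near $\bar x$. Strong metric regularity gives both.

Metric regularity is not necessary for executability, and it is natural to ask what exactly is. Bonnans [3] assumes solvability of the subproblems under the name of hemistability, and Izmailov and Solodov [15] make a corresponding assumption for inexact steps. Degree theory provides sufficient conditions for variational inequalities with single-valued perturbations [13, Chapter 5]. Cibulka, Fabian and Kruger [5] observed that existence of the next iterate in (2) is a matter of semiregularity. That property is unstable under Lipschitz perturbations, and they obtain it for the perturbed mapping from metric regularity of the original one.

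Here we answer the question for every polyhedral $F$. The answer depends only on the graphical derivative $H$ of $f+F$ at $(\bar x,0)$. From a triangulation of its graph we build a finite game between two players, Pursuer and Evader, and we call $H$ *capturing* if Pursuer wins. The main results are as follows.

- If $H$ is capturing, then (2) is surely executable for all errors with sufficiently small constants, and it generates a q-linearly convergent sequence. Otherwise there are errors with arbitrarily small constants for which no local step exists from *any* nearby point other than $\bar x$ (Theorem 3.1).
- Under an outer bound on the errors, the method is executable with every local sequence contracting exactly when $H$ is capturing and $H^{-1}(0)=\{0\}$ (Theorem 3.2).
- Deciding whether a rational $H$ is capturing is EXPTIME-complete. In fixed dimensions it takes polynomial time (Theorem 4.3).
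- If the errors are required to be single-valued, no algorithm decides executability, even in fixed dimensions (Theorem 4.4).

Thus the set-valued model of [11] admits an effective exact criterion, while the narrower single-valued model admits none. Our constants are only asserted to be small enough; we do not determine their best values.

The principal step is Theorem 2.5, which characterizes the polyhedral cones that meet the graph of every set-valued mapping with a small Lipschitz constant. It takes over the role that the coincidence theorem of Dontchev and Frankowska [8] has in [11]. A Lipschitz mapping that avoids $H$ can be viewed as a way for a slow player controlling $y$ to keep $y\notin H(x)$ against a fast player controlling $x$. This resembles the stable sets of differential games [18]. As the speed ratio tends to zero, the play separates into at most $m$ length scales, and the hierarchy of scales becomes a parity condition. The undecidability result follows an idea of Franek and Krčál [14], who used the topological extension problem for equations under uniformly small perturbations.

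Section 2 introduces the game and proves the coincidence theorem. Section 3 contains the convergence results. Section 4 treats variational inequalities and the two decision problems.

## 2 Background on polyhedral mappings and a coincidence theorem

Norms are Euclidean. We write $\mathbb B_a(x)$ for a closed ball, $\mathbb B_a=\mathbb B_a(0)$, $d(x,C)$ for the distance to a set, and $e(C,D)=\sup_{x\in C}d(x,D)$ for the excess. A mapping $R$ is *$\mu$-Lipschitz* if its values are nonempty and closed and $e(R(x),R(x'))\le\mu\|x-x'\|$ for all $x,x'$. It is *bounded* if its range is bounded. The projections of $\mathbb R^n\times\mathbb R^m$ onto its factors are $\pi_0$ and $\pi$.

In this section $H:\mathbb R^n\rightrightarrows\mathbb R^m$ is any mapping whose graph is a nonempty finite union of convex polyhedral cones. A *complete simplicial fan* is a finite family of simplicial cones that covers the space, is closed under taking faces, and whose members meet in common faces. The first lemma is a conic form of the standard triangulation of a linear map [20].

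**Lemma 2.1** (compatible fans). *There are complete simplicial fans $\Sigma$ in $\mathbb R^n\times\mathbb R^m$ and $\Sigma'$ in $\mathbb R^m$ such that $\operatorname{gph}H$ is a union of cones of $\Sigma$, and $\pi$ maps every cone of $\Sigma$ onto a cone of $\Sigma'$.*

**Proof.** Cut $\mathbb R^n\times\mathbb R^m$ into cones $P$ by the coordinate hyperplanes and the hyperplanes defining the pieces of $\operatorname{gph}H$. Cut $\mathbb R^m$ by its coordinate hyperplanes and the hyperplanes defining the cones $\pi(P)$. Triangulate the latter fan without adding rays [6], and call the result $\Sigma'$.

The cones $P\cap\pi^{-1}(Q)$, with $Q\in\Sigma'$, form a fan. The image $\pi(P)\cap Q$ of such a cone is a convex union of faces of $Q$, hence a face. In particular, every ray is mapped onto a ray of $\Sigma'$ or to zero. Triangulating this fan without adding rays gives $\Sigma$. $\square$

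Choose one generator on each ray of $\Sigma'$. We call these vectors *colors* and denote their set by $W$. On each ray of $\Sigma$ outside $\ker\pi$, choose the generator $v$ with $\pi v\in W$. We call these vectors *vertices* and denote their set by $V$. The color of $v$ is $\pi v$.

Expand a point in the generators of a cone containing it, giving all other generators the coefficient zero. This defines nonnegative Lipschitz coordinate functions $y\mapsto y_w$ and $z\mapsto z_v$, which satisfy

$$(\pi z)_w=\sum_{v:\ \pi v=w}z_v. \tag{3}$$

A set $S\subset V$ is *caught* if it generates a cone of $\Sigma$ contained in $\operatorname{gph}H$. The empty set is caught, and so is every subset of a caught set. Consequently,

$$S\text{ not caught and }z_v>0\text{ for all }v\in S\quad\Longrightarrow\quad z\notin\operatorname{gph}H. \tag{4}$$

We now describe the game. A *position* consists of a list $(v_1,\dots,v_\ell)$ of vertices and a stack of *open moves*. The colors in the list must be distinct and generate a cone of $\Sigma'$, so $\ell\le m$. In a *rest position* the stack is empty. There are four kinds of moves, each with a *level* $j$.

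- *Replacement* (Pursuer, $j\le\ell$). Pursuer names a vertex $v_j'$ of the same color as $v_j$, possibly $v_j$ itself. The move goes on the stack and, while open, *locks* levels $1,\dots,j$. On completion, $v_j'$ takes the place of $v_j$.
- *Swap* (Evader, $j<\ell$). The move goes on the stack and, while open, locks levels $1,\dots,j+1$. On completion, $v_j$ and $v_{j+1}$ change places.
- *Insertion* (Evader, $j=\ell+1$). Evader names a color by which the list can be extended. Pursuer names a vertex of that color, which is appended at once.
- *Deletion* (Evader, $j=\ell$). The last vertex is removed at once.

A move of level $j$ has *rank* $2j$ if it is Pursuer's and $2j-1$ if it is Evader's. Pursuer may start a move only if its rank exceeds the ranks of all open moves. Evader may start a move only if its level is not locked. Thus ranks increase toward the top of the stack.

In each turn, Pursuer either starts a move or passes. If he passes, Evader either starts a move or passes. If both pass, the top move is completed and leaves the stack.

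The *active* vertices are those in the list and those named in open replacements. Pursuer wins as soon as the set of active vertices is caught. Evader wins if both players pass when the stack is empty. An infinite play is lost by the owner of the least rank that is started infinitely often.

**Definition 2.2** (capturing mapping). *The mapping $H$ is capturing if Pursuer has a winning strategy from every rest position.*

Theorem 2.5 will show that this does not depend on the choice of fans. The list represents a point $\sum_j s_jv_j$ with $s_1\gg s_2\gg\cdots$. A replacement changes $x$ by an amount of order $s_j$, which gives the slow player time to rearrange $y$ on smaller scales. A swap changes $y$ by an amount of order $s_j$, which gives the fast player time for many moves on that same scale. The rule for infinite plays prevents either player from postponing a slower move forever.

The game is a parity game on a finite graph. Let $N$ be the number of its nodes, and put $N_1=(N+1)^m$. By positional determinacy [12, 21], every position is won by one of the players with a strategy that depends only on the current node. We use the following familiar consequence; compare [2].

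**Lemma 2.3** (bounded runs). *Suppose the winner follows a positional winning strategy.*

(a) *In a stretch of play in which no move of rank less than $r$ is started, the winner starts at most $N$ moves of rank $r$.*

(b) *In a stretch in which the loser starts no move of rank less than $r$, the winner starts at most $N_1$ moves of rank at most $r$.*

**Proof.** If (a) failed, two such moves would start at the same node. The opponent could repeat the intervening cycle forever and win. For (b), let $c_i$ count the winner's moves of his $i$ smallest ranks. As long as these ranks are at most $r$, part (a) gives $c_i+1\le(N+1)(c_{i-1}+1)$. $\square$

We also need the iteration of Nadler [19].

**Lemma 2.4** (fixed points). *Let $R:\mathbb R^n\rightrightarrows\mathbb R^m$ be $\mu$-Lipschitz and let $X:\mathbb R^m\to\mathbb R^n$ be $L$-Lipschitz, with $\mu L\le1/2$. For every $(x,y)\in\operatorname{gph}R$ there is $y'\in R(X(y'))$ with*

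$$\|y'-y\|\le2\mu\|X(y)-x\|.$$

**Proof.** Put $y^0=y$, and let $y^{i+1}$ be a point of $R(X(y^i))$ nearest to $y^i$. The first increment is at most $\mu\|X(y)-x\|$, and each later increment is at most half the preceding one. The limit is the required point. $\square$

The same proof applies when $R$ has closed graph and satisfies only

$$e\big(R(x)\cap\mathbb B_a,\,R(x')\big)\le\mu\|x-x'\|\quad\text{for all }x,x'\in\mathbb B_a, \tag{5}$$

provided that $x$ and all the points $y^i$ and $X(y^i)$ have norm at most $a$.

**Theorem 2.5** (coincidence or evasion).

(i) *If $H$ is capturing, there are $\mu,\kappa>0$ with the following property. Whenever $R$ has closed graph and satisfies (5) with $a\ge\kappa\,d(0,R(0))$, there is*

$$z\in\operatorname{gph}H\cap\operatorname{gph}R\quad\text{with}\quad\|z\|\le\kappa\,d(0,R(0)).$$

(ii) *If $H$ is not capturing, then for every $\mu>0$ there is a bounded $\mu$-Lipschitz mapping $R$ with $R(x)\cap H(x)=\emptyset$ for all $x\in\mathbb R^n$.*

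In both proofs, $C$ denotes constants that depend only on the fans and their generators.

**Proof of (i).** Put $\rho=d(0,R(0))$. If $\rho=0$, take $z=0$. Otherwise fix $\eta\in(0,\rho]$. We let Pursuer follow a positional winning strategy against an Evader whose moves are dictated by $R$. This will produce a point of $\operatorname{gph}R$ within $C\eta$ of $\operatorname{gph}H$.

*Step 1: the process.* Put $p=|W|+1$ and $A=2^{p+2}$, and let $M$ be a large integer. A state of the process consists of:

- a position of the game;
- a number $\tau_j\in\{0,1/M,\dots,1\}$ for each open replacement, equal to $0$ when the move starts;
- a vector $y\in\mathbb R^m$;
- an ordering of $W\cup\{*\}$ that begins with the colors $w_1,\dots,w_\ell$ of the list, followed by the marker $*$.

Define *sizes* by $s_w=y_w+\eta$ for $w\in W$ and $s_*=2A\eta$. With $\tau_j=0$ at levels without an open replacement, set

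$$Z(y)=\sum_{j=1}^{\ell}\,(y_{w_j}-2A^2\eta)^+\big((1-\tau_j)v_j+\tau_jv_j'\big),\qquad X=\pi_0\circ Z. \tag{6}$$

All these functions $X$ vanish at $0$ and are $C$-Lipschitz. We shall maintain the relation $y\in R(X(y))$.

To begin, choose a vertex $v(w)$ of each color. Apply Lemma 2.4 to the function $\sum_w(y_w-2A^2\eta)^+\pi_0v(w)$, starting from a point of $R(0)$ of norm $\rho$. This gives the initial $y$, with $\|y\|\le2\rho$. Order $W\cup\{*\}$ by decreasing size, and take the rest position with the vertices $v(w)$ for the colors ahead of $*$. Then $y\in R(X(y))$. The largest initial size $\bar s$ is at most $C\rho$.

Transposing the elements in places $j$ and $j+1$ is a swap if $j<\ell$, a deletion if $j=\ell$, and an insertion if $j=\ell+1$. In each case it is a move of level $j$. For $j>\ell+1$ it does not affect the game and is performed at once. Call two neighbors *inverted* if the size of the second is more than twice that of the first. Whenever Evader must act, we apply the first available rule below.

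1. If some inverted pair occupies places $j,j+1$ and $j$ is not a locked level, start its transposition.
2. If the top open move is a replacement with $\tau_j<1$, increase $\tau_j$ by $1/M$ and update $y$ by Lemma 2.4. We call this a *tick*.
3. Pass.

After a tick, or a transposition outside the game, the rules are consulted again. A tick at level $j$ changes the vector of sizes, in the $\ell^1$ norm, by at most

$$C\mu\,s_{w_j}/M. \tag{7}$$

Choose $M$ so that this is at most $\eta/4$ whenever $s_{w_j}\le2\bar s$.

Write $w\preceq w'$ if $w=w'$, if $w$ is ahead of $w'$, or if the two are the colors of an open swap. We claim that, for $\mu$ small enough in terms of the fans alone, every state satisfies

$$s_{w'}\le As_w\ \text{ whenever }w\preceq w',\qquad s_w\le2\bar s\ \text{ for all }w. \tag{8}$$

This holds initially. While it holds, listed colors have $y_w\ge\eta$ and unlisted colors have $y_w\le2A^2\eta$. A color about to be inserted also has $y_w>0$. It therefore generates a cone of $\Sigma'$ together with the listed colors, and the insertion is legal.

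Inserted and deleted colors have weight zero in (6). A replacement starts with $\tau_j=0$ and is completed with $\tau_j=1$. Hence only ticks change $X(y)$, and the relation $y\in R(X(y))$ is maintained. Finally, while (8) holds, all points used in Lemma 2.4 have norm at most $C\rho$, so (5) suffices if $\kappa$ is large.

*Step 2: a variation estimate.* Consider a finite run of states in which (8) holds, except possibly in the last state. Suppose that each tick in the run concerns a color whose size at that moment is at most $b$. Let $D$ be the total $\ell^1$ variation of the sizes during the run. We show that

$$D\le C\mu b. \tag{9}$$

To each transposition started in the run, attach the size $\sigma$ of its front element at the start. Two successive transpositions of the same pair go in opposite directions. Between their starts, the difference of the two sizes changes sign and reaches absolute value greater than the second $\sigma$. The variation between those starts is thus at least that $\sigma$. Treating the first transposition of each pair separately, we get

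$$\sum\min\{b,\sigma\}\le p^2(b+D). \tag{10}$$

Fix a level $i$, and cut the run wherever Evader starts a move of level at most $i$. By Lemma 2.3(b), each piece contains at most $(N_1+1)M$ ticks at level $i$.

Suppose a piece begins with a move of level $j\le i$, with attached size $\sigma$. Swaps that were already open involve only places before $j$. So the set of elements in those places stays the same throughout the piece. Any color that occupies level $i$ during the piece was therefore in place $j$ or later at its beginning. By (8), its size stays at most $A\sigma+D'$, where $D'$ is the variation in the piece. At a tick its size is also at most $b$, hence at most $A\min\{b,\sigma\}+D'$.

Use the bound $b$ in the first piece. Summing (7) over pieces and levels and applying (10) gives $D\le C\mu(b+D)$. For small $\mu$ this is (9).

*Step 3: proof of (8).* Consider a first state in which (8) fails. Applying (9) to the whole history, with $b=2\bar s$, gives $D\le\bar s$ for small $\mu$. So the second inequality has not failed. Hence $s_{w'}>As_w$ for some $w\preceq w'$.

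This relation has held without interruption since the initial state or since the start of a transposition bringing $w$ forward. At that time $s_{w'}\le s_w$. Consider the run that begins at the last state with $s_{w'}\le(A/2)s_w$ and ends at the failure. A tick changes every size by at most a quarter of its value, so it changes a ratio by a factor less than two. Throughout this run, therefore,

$$w\preceq w'\quad\text{and}\quad s_{w'}>(A/4)s_w=2^ps_w.$$

We check that each tick in the run concerns a color $w''$ with $w\preceq w''$. If $w$ and $w'$ are being swapped, this follows because the top replacement has higher rank than that swap. Otherwise $w$ is ahead of $w'$, and between them there is an inverted pair, in places $j,j+1$ say. Since rule 1 was not available, level $j$ is locked. So either the top replacement has level at least $j$, or it has level $j-1$ and a swap of level $j-1$ is open. In both cases $w\preceq w''$.

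It follows that $s_{w''}\le As_w\le4s_{w'}$ at every tick. Thus (9) applies with $b=4\max s_{w'}$, the maximum being taken over the run. On the other hand, comparing the first and last states gives, for the final sizes,

$$s_{w'}-D\le\tfrac A2(s_w+D)<\tfrac12s_{w'}+\tfrac A2D.$$

So $0<s_{w'}<(A+2)D$ and $b\le4(A+3)D$. This contradicts (9) for small $\mu$, and (8) is proved.

*Step 4: capture.* By (9), the total variation over the whole process is bounded. Each repeated transposition of a pair requires variation at least $\eta$, so there are only finitely many transpositions. Each replacement takes $M$ ticks. If the process went on forever, it would therefore give an infinite play in which Evader starts only finitely many moves, and Pursuer would lose. So the play ends, and it ends with a caught set of active vertices.

At that moment $Z(y)\in\operatorname{gph}H$. The point $z=(X(y),y)$ lies in $\operatorname{gph}R$, and

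$$\|z\|\le C\rho,\qquad\|z-Z(y)\|=\|y-\pi Z(y)\|\le C\eta.$$

Both graphs are closed. Letting $\eta\to0$ and taking a cluster point proves (i).

**Proof of (ii).** Assume $\mu\le1$, and let Evader follow a positional winning strategy. We convert it into a rule that moves $y(t)$ with speed at most $\mu$, in response to an arbitrary path $x(t)$ of speed at most one.

*Step 1: a starting point.* We first reach a rest position, still winning for Evader, whose list generates a cone of $\Sigma$. Suppose $v_1,\dots,v_{j-1}$ already generate such a cone, and let $w=\pi v_j$. Apply (3) at $v_1+\dots+v_{j-1}+\delta(0,w)$ for small $\delta>0$. It shows that some vertex of color $w$ extends this cone. Pursuer starts the replacement of $v_j$ by that vertex and then passes. The move is eventually completed, since otherwise Evader would lose. After at most $m$ replacements we have the desired position.

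Let $\theta>0$ be small, let $\varepsilon>0$ be much smaller than $\theta$, and put

$$T_j=\varepsilon^j/\theta,\qquad j=1,\dots,m+1.$$

The motion $z(t)=(x(t),y(t))$ starts at $\sum_j\varepsilon^jv_j$. The color at level $j$ will have coordinate $\varepsilon^j$ in $y$, except while it is being inserted, deleted or swapped. All other coordinates of $y$ are zero.

*Step 2: the rule.* We play the part of Pursuer ourselves. Whenever a vertex of color $w$ must be named, we choose one that maximizes $z_v$ at the current point. By (3), at that moment

$$z_v\ge y_w/|V|. \tag{11}$$

To *close* the top open move, Pursuer passes until it is completed. Each move that Evader starts in reply is carried out as described below.

A *round from level $j$* runs through $i=j,j+1,\dots$ for as long as $i\le\ell$. For each $i$, Pursuer starts a replacement at level $i$ and closes it. The round ends with a wait of length $T_{m+1}$. The main loop repeats rounds from level $1$ forever.

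Evader's moves of level $j$ are carried out as follows.

- For an insertion, the new coordinate rises linearly from $0$ to $\varepsilon^j$ in time $T_j$. Then the vertex is named and appended.
- For a deletion, the vertex is removed. Then the coordinate of its color falls linearly to $0$ in time $T_j$.
- For a swap, the two coordinates exchange their values linearly over a time interval of length $T_j$. Concurrently, Pursuer repeats rounds from level $j$, up to and including the first round that begins after this interval. Then he closes the swap.

All other operations take no time. Every coordinate of $y$ has speed at most $\theta$, so we can fix $\theta$ to make the speed of $y$ at most $\mu$. The motion of $y$ up to time $t$ depends only on that of $x$ up to time $t$.

*Step 3: durations.* While a move of Evader of level $j$ is carried out, only ranks of at least $2j-1$ are started. Consider the moves that Evader starts directly within one closing, as opposed to within a nested move. By Lemma 2.3(a), a consecutive block of them with all levels at least $j$ contains at most $N$ moves of level $j$. Counting as in Lemma 2.3(b), there are at most $N_1$ in all.

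We claim that a move of Evader of level $j$ lasts at most $2T_j$, and argue by downward induction on $j$. Only swaps need attention. Inside a swap of level $j$, Evader's moves have level at least $j+2$. Hence each of its rounds, and its closing, lasts at most $CT_{j+2}$. The swap lasts at most $T_j+CT_{j+2}\le2T_j$ for small $\varepsilon$.

It follows that a replacement of level $i$ lasts at most $CT_{i+1}$. Since every round includes a wait, only finitely many operations occur in a bounded time interval.

Next consider a stretch during which $\ell\ge i$ and no replacement of level $i$ is started. We claim that

$$\text{its duration is at most }CT_{i+1}. \tag{12}$$

The stretch contains no complete round from a level $j\le i$, hence no complete swap of such a level. So it meets at most $2m$ swaps of level at most $i$, namely those open at one of its ends. It meets at most two rounds of each of these swaps and of the main loop. It contains no insertion or deletion of level at most $i$. Its time is therefore spent in at most $C$ waits and at most $C$ moves of Evader of level greater than $i$. This proves (12).

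*Step 4: safety.* We show that for each vertex named, of color $w$, there is $i\le m$ with two properties: $y_w\ge\varepsilon^i$ when it is named, and it is replaced or deleted within time $CT_{i+1}$. The initial vertices count as named at time zero. There are three cases.

- The color is at level $i$ and is not being swapped. Then $y_w=\varepsilon^i$. The color cannot move to another level before its next replacement, because every swap contains a complete round. Apply (12) and the bound on the duration of a replacement.
- The color belongs to a swap of level $j$, and the round is not the last of that swap. Then $y_w\ge\varepsilon^{j+1}$. The vertex is replaced in the next round, hence within time $CT_{j+2}$. Take $i=j+1$.
- The color belongs to a swap of level $j$, and the round is the last. Then $y_w=\varepsilon^i$, where $i\in\{j,j+1\}$ is its level after the swap. The swap ends within time $CT_{j+2}$, and from then on the argument of the first case applies.

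The speed of $z$ is at most two. By (11), every active vertex therefore satisfies, at all times,

$$z_v\ge\frac{\varepsilon^i}{|V|}-\frac{C\varepsilon^{i+1}}{\theta}\ge\frac{\varepsilon^m}{2|V|}, \tag{13}$$

provided $\varepsilon$ is small enough. Since Evader follows a winning strategy, the active set is never caught.

Let $\operatorname{gph}R$ be the closure of the set of all points $z(t)$, over all admissible paths $x(\cdot)$ and all times. There are finitely many possible active sets, so (4) and (13) show that this closure is disjoint from $\operatorname{gph}H$. The mapping $R$ is bounded.

A path that has reached $(x,y)$ can be continued straight to any $x'$ at unit speed. It then reaches some $(x',y')$ with $\|y'-y\|\le\mu\|x'-x\|$. This property passes to the closure by compactness. Thus $R$ is $\mu$-Lipschitz. $\square$

## 3 Convergence of the inexact Newton method

We return to (1). Since $F$ is polyhedral, the graph of

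$$x\mapsto f(\bar x)+Df(\bar x)x+F(\bar x+x) \tag{14}$$

coincides near $(0,0)$ with a finite union of convex polyhedral cones. Let $H$ be the mapping with that union as its graph. It is the graphical derivative of $f+F$ at $(\bar x,0)$.

We say that the errors $R_k$ are of *class $(\mu,\gamma)$* if they have closed graphs and there is $a>0$ such that, for all $k$ and all $u,x,x'\in\mathbb B_a(\bar x)$,

$$e\big(R_k(u,x)\cap\mathbb B_a,\,R_k(u,x')\big)\le\mu\|x-x'\|,\qquad d(0,R_k(u,\bar x))\le\gamma\|u-\bar x\|. \tag{15}$$

These are the conditions on the errors in [11, Theorem 3.1], with neighborhoods independent of $k$. We call $x$ a *step from $u$* at stage $k$ if (2) holds with $x_k=u$ and $x_{k+1}=x$.

The method is *robustly executable* at $\bar x$ if there are $\mu,\gamma>0$ with the following property. For all errors of class $(\mu,\gamma)$, there are arbitrarily small neighborhoods $O$ of $\bar x$ such that every $u\in O$ has a step in $O$ at every stage.

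Put

$$\delta(u)=\|f(u)+Df(u)(\bar x-u)-f(\bar x)\|.$$

Then $\delta(u)=o(\|u-\bar x\|)$. If $Df$ is Lipschitz continuous near $\bar x$, then $\delta(u)=O(\|u-\bar x\|^2)$.

**Theorem 3.1** (criterion for sure executability). *The method (2) is robustly executable at $\bar x$ if and only if $H$ is capturing. More precisely:*

(i) *If $H$ is capturing, there are $\mu,\gamma,\kappa>0$ such that, for any errors of class $(\mu,\gamma)$, every $u$ sufficiently close to $\bar x$ has at every stage a step $x$ with*

$$\|x-\bar x\|\le\kappa\big(d(0,R_k(u,\bar x))+\delta(u)\big)\le\tfrac12\|u-\bar x\|. \tag{16}$$

(ii) *If $H$ is not capturing, then for all $\mu,\gamma>0$ there are errors $R_k=R$ of class $(\mu,\gamma)$ and a neighborhood $O$ of $\bar x$ such that no $u\in O\setminus\{\bar x\}$ has a step in $O$. Moreover, $R(u,\cdot)$ is compact-valued and $\mu$-Lipschitz for $u\in O$, and the elements of $R(u,\bar x)$ are uniformly $o(\|u-\bar x\|)$.*

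**Proof.** We may take $\bar x=0$. Define

$$g(u,x)=f(u)+Df(u)(x-u)-f(0)-Df(0)x.$$

Then $\|g(u,0)\|=\delta(u)$, and the Lipschitz constant of $g(u,\cdot)$ tends to zero with $u$. A point $x$ is a step from $u$ exactly when some

$$y\in R_k(u,x)-g(u,x) \tag{17}$$

belongs to the value of (14) at $x$. For small $(x,y)$, this means $y\in H(x)$.

For (i), let $\mu_0$ and $\kappa$ be the constants of Theorem 2.5(i). Take $\mu=\mu_0/2$ and $\gamma=1/(4\kappa)$. For small $u$, the mapping $R_k(u,\cdot)-g(u,\cdot)$ satisfies (5) with constant $\mu_0$ and radius $a/2$. Its value at $0$ is at distance at most $d(0,R_k(u,0))+\delta(u)$ from the origin. Theorem 2.5(i) now gives a step satisfying (16).

For (ii), let $R^0$ be a bounded $(\mu/2)$-Lipschitz mapping that avoids $H$. Set $R(0,x)=\{0\}$ and

$$R(u,x)=g(u,x)+\|u\|^2R^0\big(x/\|u\|^2\big)\quad\text{for }u\ne0. \tag{18}$$

This mapping has closed graph and satisfies the stated bounds for small $u$. If $u\neq0$ and $x$ are small, then so is every $y$ satisfying (17). Hence a step would give $(x,y)/\|u\|^2\in\operatorname{gph}R^0\cap\operatorname{gph}H$, which is impossible. $\square$

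To control every sequence, and not just one, the errors must also be bounded from outside. We use the condition

$$\|r\|\le\gamma\|u-\bar x\|+\mu\|x-\bar x\|\quad\text{for all }r\in R_k(u,x),\ \ u,x\in\mathbb B_a(\bar x),\ \ k\ge0. \tag{19}$$

Recall that $H^{-1}(0)=\{0\}$ is equivalent to strong metric subregularity of $f+F$ at $\bar x$ for $0$; see [10]. For polyhedral $F$ and small error constants, the next theorem identifies the exact replacement for strong metric regularity in the convergence assertions of [11, Theorem 3.3].

**Theorem 3.2** (criterion for convergence of every local sequence). *The following are equivalent:*

(a) *$H$ is capturing and $H^{-1}(0)=\{0\}$.*

(b) *There are $\mu,\gamma>0$ such that, for any errors of class $(\mu,\gamma)$ satisfying (19), every sufficiently small ball $O$ around $\bar x$ has two properties. Every point of $O$ has a step in $O$ at every stage, and every sequence generated by (2) in $O$ satisfies*

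$$\|x_{k+1}-\bar x\|\le\tfrac12\|x_k-\bar x\|.$$

*Under (a), the constants in (b) can be chosen so that the following also hold. All these sequences converge q-superlinearly if (19) holds with $\gamma$ replaced by $\gamma_k\to0$. They converge q-quadratically if $Df$ is Lipschitz continuous near $\bar x$ and (19) holds with $\gamma\|u-\bar x\|$ replaced by a constant multiple of $\|u-\bar x\|^2$.*

**Proof.** Take $\bar x=0$ and assume (a). Since $\operatorname{gph}H$ is a closed cone, there is $\lambda>0$ with $\|x\|\le\lambda\|y\|$ on it. Decrease the constants of Theorem 3.1(i) so that $\mu\le1/(4\lambda)$ and $\gamma\le1/(8\lambda)$. That theorem gives the existence of steps.

For any step from $u$ to $x$ within a small ball, the vector $y$ in (17) is small by (19). Hence $y\in H(x)$, and

$$\|x\|\le\lambda\big(\gamma\|u\|+\delta(u)+2\mu\|x\|\big).$$

Thus $\|x\|\le2\lambda(\gamma\|u\|+\delta(u))$, which proves (b). The same estimate with the modified forms of (19) gives the faster rates.

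Conversely, assume (b). The errors (18) satisfy (19), so $H$ must be capturing. Suppose $0\in H(h)$ with $h\ne0$. The errors $R_k=g$ satisfy (15) and (19) on a small ball. With these errors, (2) generates the constant sequence $x_k=th$ for every small $t>0$, contrary to (b). $\square$

## 4 Applications

We begin with a class of problems for which a winning strategy can be written down. Let $m=n$, and let $F=N_C$ be the normal cone mapping of a convex polyhedron $C$. By the reduction lemma [10],

$$H=Df(\bar x)+N_K,\qquad K=T_C(\bar x)\cap f(\bar x)^\perp.$$

The associated normal map is $\Phi(\zeta)=Df(\bar x)P_K\zeta+\zeta-P_K\zeta$, where $P_K$ is the projection onto $K$. The following corollary carries the classical degree condition [13] over to errors that need not have continuous selections.

**Corollary 4.1** (variational inequalities of nonzero degree). *If $H^{-1}(y)$ is finite for every $y$ and $\Phi$ has nonzero degree at the origin, then the conditions of Theorem 3.2 hold.*

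**Proof.** The finite cone $H^{-1}(0)$ equals $\{0\}$. The map $\zeta\mapsto(P_K\zeta,\Phi(\zeta))$ is a homeomorphism onto $\operatorname{gph}H$. So the restriction of $\pi$ to $\operatorname{gph}H$ has a local degree at every point, and this degree is nonzero at the origin. Because the fibers are finite, $\pi$ is injective on each cone of $\Sigma$ in $\operatorname{gph}H$.

Suppose $\{v_1,\dots,v_{j-1}\}$ is caught and some positive combination $z$ of these vertices has nonzero local degree. For $j=1$ take $z=0$. If $\ell=j-1$, Pursuer has won. Otherwise, by additivity of the degree, for small $\varepsilon>0$ the point $\pi z+\varepsilon\pi v_j$ has a preimage in $\operatorname{gph}H$ near $z$ with nonzero local degree. By (3) and injectivity, this preimage is a positive combination of $v_1,\dots,v_{j-1}$ and one vertex $v$ of color $\pi v_j$.

Pursuer starts the replacement of $v_j$ by $v$ and passes until it is completed. Evader loses if he delays this forever. After at most $m$ replacements the whole list is caught. $\square$

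For example, let $C=\mathbb R^2_+$, $\bar x=0$, $f(0)=0$ and

$$Df(0)=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The principal minors are nonzero, so the fibers are finite. The point $(-1,-1)$ is its own only preimage under $\Phi$, and $\Phi$ is the identity near it, so the degree is one. Since the matrix is not a P-matrix, $f+N_C$ is not strongly regular, and by [9] it is not metrically regular either.

We turn to the decision problems. The input is $H$, given by rational linear inequalities for its convex pieces. Every such $H$ arises in (1) with $f=0$, $F=H$ and $\bar x=0$.

Both lower bounds use one construction. Given nonempty polytopes $K_i\subset\mathbb R^{n-1}$ and convex polyhedral cones $O_i\subset\mathbb R^{m-1}$, define the *obstacle* at $\xi$ by

$$\Omega(\xi)=\bigcup\{O_i:\ \xi\in K_i\}.$$

Let $\operatorname{gph}H$ be the union of the cones

$$\big\{((0,0),(y,t)):\ t\le0\big\}\quad\text{and}\quad\big\{((t\xi,t),(y,t)):\ t\ge0,\ \xi\in K_i,\ y\in O_i\big\}. \tag{20}$$

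Then $H^{-1}(0)=\{0\}$.

**Lemma 4.2** (obstacles). *For $H$ given by (20) there is $\mu_1>0$ such that the following are equivalent:*

(a) *Some bounded Lipschitz mapping $S$ satisfies $S(\xi)\cap\Omega(\xi)=\emptyset$ for all $\xi$.*

(b) *For every $\mu>0$, some bounded $\mu$-Lipschitz mapping avoids $H$.*

(c) *Some bounded $\mu_1$-Lipschitz mapping avoids $H$.*

*The equivalence also holds if all the mappings are required to be single-valued.*

**Proof.** Under (a), the mapping $R(x,t)=\varepsilon S(x)\times\{1\}$ avoids $H$ for every $\varepsilon>0$. This gives (b), and (b) implies (c).

Let $R$ be as in (c). For $\xi$ in a closed ball containing all the $K_i$, put

$$T(\xi)=\{(y,t):\ (y,t)\in R(t^+\xi,t^+)\}.$$

If $\mu_1$ is small in terms of this ball, Lemma 2.4 shows that $T$ is a bounded Lipschitz mapping. It is single-valued when $R$ is. Since $R$ avoids the cones (20), every $(y,t)\in T(\xi)$ has $t>0$ and $y\notin\Omega(\xi)$. Let $S$ be the $y$-component of $T$, composed with the projection onto the ball. $\square$

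We recall the existential pebble game. Its input is an integer $k\ge2$ and two vertex-labeled graphs, on $\{1,\dots,\alpha\}$ and $\{1,\dots,\beta\}$; one may assume $k\le\alpha$. Duplicator wins exactly when there is a nonempty set $\mathcal F$ of pairs $(a,b)\in\{1,\dots,\alpha\}^k\times\{1,\dots,\beta\}^k$ with two properties.

- For each $(a,b)\in\mathcal F$, the assignment $a_i\mapsto b_i$ is a partial homomorphism.
- For each $(a,b)\in\mathcal F$, each $i$ and each new value of $a_i$, some new value of $b_i$ keeps the pair in $\mathcal F$.

Deciding whether Duplicator wins is EXPTIME-complete, by a theorem of Kolaitis and Panttaja [17]; see also [1].

**Theorem 4.3** (complexity for set-valued errors). *Deciding from $H$ whether the method (2) is robustly executable is EXPTIME-complete, even if $H^{-1}(0)=\{0\}$. For fixed $n$ and $m$, it can be decided in polynomial time.*

**Proof.** Let $s\ge2$ be the input size. The construction in Lemma 2.1 consists of a fixed number of stages, each forming an arrangement, projections, a common refinement or a triangulation without new rays. It takes time $s^{q(n+m)}$ for a polynomial $q$. The game has $N\le(|V|+2)^{O(m)}$ nodes and $O(m)$ priorities, so it can be solved in time $N^{O(m)}$ by the recursive algorithm of [21]. Theorem 3.1 gives both upper bounds.

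For hardness, take an instance of the pebble game. Let $\xi$ range over the cube $Q=[1,\alpha]^k$, and write $y=(p,q)\in\mathbb R^k\times\mathbb R$. Introduce the following obstacles.

1. Everywhere on $Q$, take $\{q\le0\}$.
2. On each slice where $\xi_i$ is an integer, take $\{p_i\le q/2\}$, $\{p_i\ge(\beta+\frac12)q\}$, and $\{p_i=(b+\frac12)q\}$ for the integers $1\le b<\beta$.
3. For $i\ne j$ and vertices $a,a',b,b'$ such that $a\mapsto b,\ a'\mapsto b'$ is not a partial homomorphism, take $\{|p_i-bq|\le q/2,\ |p_j-b'q|\le q/2\}$ on the slice $\xi_i=a$, $\xi_j=a'$.

The resulting $H$ has polynomial size. By Theorem 2.5 and Lemma 4.2, it suffices to show that a mapping $S$ as in Lemma 4.2(a) exists exactly when Duplicator wins.

Suppose $S$ exists. For an integer point $a\in Q$ and $(p,q)\in S(a)$, let $b_i$ be the integer nearest to $p_i/q$. The obstacles ensure that $b$ is well defined and that $a_i\mapsto b_i$ is a partial homomorphism. Let $\mathcal F$ consist of all pairs obtained in this way.

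Move $\xi_i$ to another integer in small increments, following it with nearby points of $S(\xi)$. By compactness, $q$ stays bounded away from zero, and for $j\neq i$ the ratio $p_j/q$ stays bounded away from the half-integers. With small enough increments, the $b_j$ with $j\ne i$ do not change. Thus $\mathcal F$ has both required properties.

Conversely, suppose $\mathcal F$ is given. Choose $(a,b)\in\mathcal F$, start with $\xi=a$ and $p=b$, and keep $q=1$. Let $\xi$ move in $Q$ with speed at most one. Divide time into slots of length $1/(8k)$, assigned cyclically to $i=1,\dots,k$. If $|\xi_i-a_i|>1/2$ at the start of a slot for $i$, change $a_i$ to the integer nearest to $\xi_i$. Choose a corresponding new $b_i$ from $\mathcal F$, and move $p_i$ linearly to it during the slot.

Then $|\xi_i-a_i|\le5/8$ at all times. While $p_i$ is moving, $\xi_i$ is at distance at least $1/4$ from the integers. So whenever $\xi_i$ is at distance less than $1/4$ from an integer, that integer is $a_i$, and $p_i=b_i$. It follows that the closure of the set of reachable points avoids the obstacles. As at the end of the proof of Theorem 2.5(ii), this closure is the graph of a bounded Lipschitz mapping on $Q$. Composing with the projection onto $Q$ gives $S$. $\square$

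Since P $\ne$ EXPTIME, no criterion for robust executability of general polyhedral problems can be checked in polynomial time.

For the last theorem we use the result of Čadek, Krčál, Matoušek, Vokřínek and Wagner [4, Theorem 1.1(a)]. It says that no algorithm decides, given finite simplicial complexes $L\subset K$ with $\dim K=4$ and a simplicial map $\varphi$ from $L$ to a fixed triangulated 2-sphere, whether $\varphi$ extends continuously to $K$.

**Theorem 4.4** (undecidability for single-valued errors). *Restrict the definition of robust executability to single-valued errors $R_k$. No algorithm decides this property from $H$, even when $f=0$, $\bar x=0$, $F=H:\mathbb R^{10}\rightrightarrows\mathbb R^4$ and $H^{-1}(0)=\{0\}$.*

**Proof.** Take an instance $(K,L,\varphi)$. After composition with a simplicial map of degree $\pm1$, which is a homotopy equivalence, the target is the boundary of a rational tetrahedron in $\mathbb R^3$ with the origin in its interior. Realize $K$ in $\mathbb R^9$ by placing its vertices at integer points of the moment curve.

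On each simplex $\tau$ of $K$, put the obstacle $\{0\}$. If $\tau\in L$, put also the obstacle $-\operatorname{cone}\varphi(\tau)$. Define $H$ by (20). We claim that $\varphi$ extends if and only if a bounded Lipschitz function $S$ avoids these obstacles.

A continuous extension avoids them, because each $\varphi(\tau)$ lies in an open half-space whose boundary passes through the origin. By compactness, so does a sufficiently close bounded Lipschitz approximation. Conversely, a function $S$ avoiding the obstacles has no zero on $K$, and for $\xi\in L$ the segment from $S(\xi)$ to $\varphi(\xi)$ misses the origin. After radial projection, $\varphi$ is homotopic to a map that extends to $K$. The homotopy extension property then gives an extension of $\varphi$. This proves the claim.

If $\varphi$ extends, Lemma 4.2 and formula (18) give single-valued errors of every class $(\mu,\gamma)$ that prevent all local steps from nearby nonzero points.

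Suppose $\varphi$ does not extend, and let the $R_k$ be single-valued of class $(\mu,\gamma)$ with small constants. For small $u$, (15) shows that $R_k(u,\cdot)$ maps $\mathbb B_a$ into $\mathbb B_a$ and is $\mu$-Lipschitz there. Let $r$ be its composition with the projection onto $\mathbb B_a$. By Lemma 4.2, $r(x)\in H(x)$ for some $x$. With $\lambda$ as in the proof of Theorem 3.2,

$$\|x\|\le\lambda\|r(x)\|\le\lambda\big(\gamma\|u\|+\mu\|x\|\big).$$

For small $\mu$ and $\gamma$ this gives $\|x\|\le\|u\|/2$, and $x$ is a step from $u$. Thus the method is robustly executable for single-valued errors exactly when $\varphi$ does not extend. $\square$

The criterion and the upper bounds apply in particular to variational inequalities over polyhedra. The two lower bounds use general polyhedral mappings, and we do not know whether they persist for normal cone mappings. The proof of Theorem 2.5 depends on piecewise linear coordinates, so an exact criterion for semidefinite or copositive constraints is left open.

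## References

[1] C. Berkholz, Lower bounds for existential pebble games and k-consistency tests, Log. Methods Comput. Sci. **9**(4) (2013).

[2] J. Bernet, D. Janin, I. Walukiewicz, Permissive strategies: from parity games to safety games, RAIRO Theor. Inform. Appl. **36** (2002) 261–275.

[3] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. **29** (1994) 161–186.

[4] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner, Extendability of continuous maps is undecidable, Discrete Comput. Geom. **51** (2014) 24–66.

[5] R. Cibulka, M. Fabian, A. Y. Kruger, On semiregularity of mappings, J. Math. Anal. Appl. **473** (2019) 811–836.

[6] J. A. De Loera, J. Rambau, F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, Berlin 2010.

[7] R. S. Dembo, S. C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. **19** (1982) 400–408.

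[8] A. L. Dontchev, H. Frankowska, Lyusternik–Graves theorem and fixed points II, J. Convex Anal. **19** (2012) 955–973.

[9] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. **6** (1996) 1087–1105.

[10] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, Dordrecht 2009.

[11] A. L. Dontchev, R. T. Rockafellar, Convergence of inexact Newton methods for generalized equations, Math. Program. **139** (2013) 115–137.

[12] E. A. Emerson, C. S. Jutla, Tree automata, mu-calculus and determinacy, Proc. 32nd IEEE Symposium on Foundations of Computer Science (1991) 368–377.

[13] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York 2003.

[14] P. Franek, M. Krčál, Robust satisfiability of systems of equations, J. ACM **62** (2015), Article 26.

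[15] A. F. Izmailov, M. V. Solodov, Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization, Comput. Optim. Appl. **46** (2010) 347–368.

[16] N. H. Josephy, Newton's method for generalized equations, Technical Summary Report 1965, University of Wisconsin, Madison 1979.

[17] Ph. G. Kolaitis, J. Panttaja, On the complexity of existential pebble games, Computer Science Logic 2003, Lecture Notes in Comput. Sci. **2803**, 314–329.

[18] N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York 1988.

[19] S. B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math. **30** (1969) 475–488.

[20] C. P. Rourke, B. J. Sanderson, *Introduction to Piecewise-Linear Topology*, Springer, Berlin 1972.

[21] W. Zielonka, Infinite games on finitely coloured graphs with applications to automata on infinite trees, Theoret. Comput. Sci. **200** (1998) 135–183.
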